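\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}\newcommand{\Ev}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\operatorname{OPT}}\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}\newcommand{\wh}{\widehat}
\title{A Proper Agnostic Approximation Scheme for Functions of Halfspaces under Log-Concave Marginals}
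\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
For every fixed $k$ and $\gamma>0$, we properly learn Boolean functions of $k$ affine halfspaces to error $(1+\gamma)\OPT+\varepsilon$, with arbitrary labels and an unknown log-concave marginal. The same holds for intersections of $k$ halfspaces and for $k$-class linear classifiers. The running time is polynomial in the dimension and nearly linear in $1/\varepsilon$. Previously, a proper constant-factor learner was known for one halfspace, and the best learner for two halfspaces was improper and quasi-polynomial in $1/\varepsilon$, even without noise. The main step produces affine functions that reproduce the labeled sign statistics of an unknown optimal tuple on rare convex regions, to an accuracy proportional to the mass of those regions. We locate the regions by list-decoding their covariances in the Loewner order, which we show is possible in polynomial time for every log-concave law. A local-to-global argument then shows that matching the statistics of boundedly many regions controls the error everywhere.
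\end{abstract}

\section{Introduction}
Under a log-concave marginal, one halfspace can be learned from adversarial labels to within a constant factor of the optimal error. This was proved for halfspaces through the mean in \cite{abl17}, and for arbitrary thresholds, with a proper learner, by Zheng \cite{zheng26}. It is natural to ask whether the constant can be brought close to one, and whether the result extends to classifiers made of several halfspaces. The second question is difficult even without noise. A facet may be visible only on a rare part of the space, and a proper hypothesis must extend it through regions where the labels say nothing about it.

The best general result is due to Diakonikolas, Kane, and Ma \cite{dkm26}. For functions of a fixed number of halfspaces they reach error $(1+\gamma)\OPT+\varepsilon$, improperly, in time $\poly(d)2^{\operatorname{polylog}(1/\varepsilon)}$. For $k$-class linear classifiers they also obtain error $\widetilde O(k)\widetilde O(\OPT)+\varepsilon$ in polynomial time. Vempala's polynomial-time learner for intersections \cite{vempala10} needs clean labels and hyperplanes through the mean. Polynomial-time approximation schemes are known for one halfspace under spherical or Gaussian marginals \cite{daniely15,dkktz21,relu26}. Proper agnostic learners for several Gaussian halfspaces reach $\OPT+\varepsilon$ with an exponent polynomial in $1/\varepsilon$ \cite{tv26}. We give a proper polynomial-time approximation scheme for any fixed number of halfspaces and every log-concave marginal.

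Let $D$ be the law of a labeled example $(X,Y)$, where $X\in\R^d$ has law $P$ and $d\ge2$. Write $\A$ for the space of affine functions on $\R^d$. We consider three classes, each parametrized by $\ell_1,\dots,\ell_k\in\A$:
\begin{align*}
 \mathcal F_k&:\quad x\mapsto F(\ind\{\ell_1(x)\ge0\},\dots,\ind\{\ell_k(x)\ge0\}),\qquad F:\{0,1\}^k\to\{0,1\}\text{ arbitrary},\\
 \mathcal I_k&:\quad x\mapsto\ind\{\ell_1(x)\ge0,\dots,\ell_k(x)\ge0\},\\
 \mathcal M_k&:\quad x\mapsto\text{the least }a\in[k]\text{ maximizing }\ell_a(x).
\end{align*}
Labels lie in $\{0,1\}$ for the first two classes and in $[k]$ for the third. Put $\err(h)=D(h(X)\ne Y)$, and let $\OPT$ be its infimum over the class in question.

\begin{theorem}[Proper approximation scheme]\label{thm:main}
Fix $k\ge1$, $\gamma\in(0,1)$, and $\mathcal C\in\{\mathcal F_k,\mathcal I_k,\mathcal M_k\}$. There are a constant $C=C(k,\gamma)$ and a randomized algorithm such that, whenever $P$ has a log-concave density and $\varepsilon,\delta\in(0,1/2)$, the algorithm returns $\wh h\in\mathcal C$ satisfying
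\[
 \err(\wh h)\le(1+\gamma)\OPT+\varepsilon
\]
with probability at least $1-\delta$. The number of independent examples and of real-arithmetic operations is at most
\[
 \frac1\varepsilon\Bigl(d\log\frac1{\varepsilon\delta}\Bigr)^{C}.
\]
\end{theorem}

Nothing about $P$ is supplied, and there is no assumption on thresholds, margins, or angles between facets. The factor $1/\varepsilon$ is needed even without noise. For statistical query algorithms, the exponent of $d$ must grow as $\gamma\to0$, already for one Gaussian halfspace \cite{dkpz21}. The proof includes the following estimation result.

\begin{theorem}[List-decoding log-concave second moments]\label{thm:list}
Fix $\alpha\in(0,1)$. There are $C=C(\alpha)$ and an algorithm that takes $d^C$ samples from an arbitrary law $M$ on $\R^d$ and, in $d^C$ operations, lists quadratic forms on $\A$ with the following property. For each law $R$ with a log-concave density and $d_{\rm TV}(M,R)\le1-\alpha$, with probability at least $9/10$ some listed form $Q$ satisfies
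\begin{equation}\label{eq:spectral}
 C^{-1}\,\E_R\phi^2\le Q(\phi)\le C\,\E_R\phi^2\qquad(\phi\in\A).
\end{equation}
\end{theorem}

Thus the covariance is recovered within a constant factor in every direction, and the mean within constant Mahalanobis distance. The earlier guarantee of this kind \cite{ik22} assumes sum-of-squares certificates of anti-concentration. The relative Frobenius guarantee of \cite{dklpp23} avoids that assumption but does not detect directions of very small variance.

\paragraph{Computational model.}
As in \cite{zheng26}, operations on reals have unit cost, and square roots and matrix decompositions are available. We also allow Gaussian random numbers. Bit lengths are not bounded. Constants that depend on $k$ and $\gamma$ are built into the algorithm. They are very large, and one of them is obtained by compactness.

\paragraph{Proof overview and related work.}
Given a hypothesis $g$ of error at most $\Delta$, we find one of error at most $\OPT+\gamma\Delta$, and iterate. A near-optimal $f$ differs from $g$ on boundedly many polytopes of mass $O(\Delta)$. Those on which $f$ gains are visible among the mistakes of $g$. Theorem~\ref{thm:list} recovers their second moments, and a convex program encloses each one in a convex set of mass $O(\Delta)$. The parameters of $f$ need not be identifiable there, so we only seek parameters with the same statistics. To keep the hypothesis proper, we also match statistics on certain polytopes along the boundary of $g$. These prevent the new hyperplanes from creating errors elsewhere.

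The plan of estimating a rare region's moments, finding a balanced restriction by hinge minimization, and transferring a local guarantee to the whole space comes from \cite{zheng26}. Searching moment tensors with the help of log-concave isoperimetry comes from \cite{dkm26}, where the search is exhaustive in a space of dimension $\operatorname{polylog}(1/\varepsilon)$. Our search combines random tensor contractions \cite{mss16} with an energy increment in the style of \cite{fk99}. The Poincar\'e recursion for moment tensors follows \cite{ks17,ll22}, and splitting a sample along a direction of small variance is used in \cite{ik22}. Our one deep input is the recently proved Kannan--Lov\'asz--Simonovits inequality \cite{bkl26,bk26}, stated in~\eqref{eq:kls}.

\section{Elementary log-concave geometry}\label{sec:geometry}
Constants $c,C>0$ depend only on the parameters declared fixed, and $C_0\ge1$ is universal. To \emph{guess} a quantity is to try all its listed values. \emph{With high probability} means with failure probability below any prescribed constant, at a constant-factor cost in samples and repetitions. Write $\norm p_\nu^2=\int p^2\,d\nu$, and $R_A$ for $R$ conditioned on $A$.

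In this section $R$ has a log-concave density. So do its marginals and its restrictions to convex sets of positive mass. By Carbery--Wright \cite{cw01}, a nonzero polynomial $p$ of degree at most $j\in\{1,2\}$ satisfies
\begin{equation}\label{eq:cw}
 R(|p|\le t\norm p_R)\le C_0t^{1/j}\qquad(t>0),
\end{equation}
and $\norm{p^2}_R\le C(q)\norm p_R^2$ holds in every fixed degree $q$. For nonzero $\phi\in\A$ and $\psi\in\A$, inequality~\eqref{eq:cw} and Markov's inequality give
\begin{gather}
 cR(A)\norm\phi_R\le\norm\phi_{R_A}\le R(A)^{-1/2}\norm\phi_R,\label{eq:restrict}\\
 \norm\psi_R\le t\norm\phi_R\quad\Longrightarrow\quad R(|\psi|\ge|\phi|)\le C_0\sqrt t+t.\label{eq:sign}
\end{gather}
The Kannan--Lov\'asz--Simonovits inequality \cite[Theorem 1.1]{bkl26} says that, for locally Lipschitz $p$,
\begin{equation}\label{eq:kls}
 \Var_Rp\le C_0\norm{\Cov R}_\op\,\E_R|\nabla p|^2.
\end{equation}
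It also applies to log-concave laws supported on an affine subspace.

\begin{lemma}[Relaxing a polytope]\label{lem:relax}
Let $A=\{\phi_1\ge0,\dots,\phi_r\ge0\}$ have positive mass, with $\phi_i\in\A$ nonzero. For $t\ge0$,
\[
 R\bigl(\phi_i\ge-t\norm{\phi_i}_{R_A}\text{ for all }i\bigr)\le2^{2C_0rt}R(A).
\]
\end{lemma}
\begin{proof}
The left side is log-concave in $t\in\R$ by Pr\'ekopa's theorem. It equals $R(A)$ at $t=0$. By~\eqref{eq:cw} for $R_A$, it is at least $R(A)/2$ at $t=-1/(2C_0r)$.
\end{proof}

\begin{lemma}[Strips]\label{lem:strip}
Fix $a>0$. Let $\phi,\psi\in\A$, with $\norm\phi_R=1$ and $R(\phi>0),R(\phi<0)\ge a$. For $t>0$,
\[
 R(|\phi|\le t)\ge c\min\{t,1\},\qquad \E_R[\psi^2\ind\{|\phi|\le t\}]\le Ct\norm\psi_R^2 .
\]
If $\norm\psi_R\le t$, then $R(|\phi|\le t+|\psi|)\le Ct$.
\end{lemma}
\begin{proof}
Chebyshev's inequality gives $a/2\le\Var_R\phi\le1$. The density of $\phi$ at $u$ is at least $c\min\{R(\phi\le u),R(\phi\ge u)\}$ \cite{bobkov99}. Either the strip has mass at least $a/2$, or this density is at least $ca/2$ throughout it. This proves the first bound. For the second, project to isotropic coordinates on a plane that determines $\phi$ and $\psi$, and integrate the density bound $Ce^{-c|x|}$ \cite{lv07}. For the third, cover the event by the sets $\{|\phi|\le2^{n+1}t,\ |\psi|\ge(2^n-1)t\}$, $n\ge0$. By~\eqref{eq:cw} and the second bound, they have masses at most $C2^{-n}t$.
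\end{proof}

\begin{lemma}[A common hyperplane]\label{lem:common}
Fix $k$. Let $f,g\in\mathcal F_k$ be defined by nonzero functions $\ell_i$ and $g_j$, respectively. Suppose that $R(g=1)\in[1/4,3/4]$ and $R(f\ne g)\le\eta$, where $\eta>0$ is sufficiently small. Then there are $i,j$ and $\lambda\ne0$ with
\[
 \norm{\ell_i-\lambda g_j}_R\le C\eta\norm{\lambda g_j}_R,\qquad R(g_j>0),R(g_j<0)\ge c.
\]
\end{lemma}
\begin{proof}
Normalize all the functions in $L^2(R)$, and project so that the dimension is at most $2k$. Let $p$ be the projected density. Draw $X_0,X_1$ independently from it, and put $X_u=(1-u)X_0+uX_1$. We have $g(X_0)\ne g(X_1)$ with probability at least $3/8$. For a small fixed $a$, with probability at least $7/8$ all the functions have absolute value in $[a,1/a]$ at both endpoints. Their zeros on the segment then occur at times in $[2b,1-2b]$, where $b=a^2/4$.

Log-concavity gives $p(x_0)p(x_1)\le p(x_u)(p(x_0)+p(x_1))$. Changing variables from one endpoint to $x_u$ shows that $\Pr(X_u\in N)\le2b^{-2k}R(N)$ for every $N$ and $u\in[b,1-b]$. Hence, with probability at least $7/8$, $f$ and $g$ differ on a subset of $[b,1-b]$ of length at most $C_1\eta<b$.

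All three events hold with probability at least $1/8$. Cut $[b,1-b]$ at the zeros, and call a piece long if its length exceeds $C_1\eta$. On long pieces $f=g$. The first and last pieces are long and have different values. So two consecutive long pieces have different values. The closed gap between them has length at most $2kC_1\eta$ and contains a zero $u$ of some $\ell_i$ and a zero $u'$ of some $g_j$.

Some fixed pair $(i,j)$ occurs in this way with probability at least $1/(8k^2)$. Both signs of $g_j$ therefore have mass at least $c$. On the same event, the quadratic polynomial
\[
 J=\ell_i(X_0)g_j(X_1)-\ell_i(X_1)g_j(X_0)
\]
satisfies $|J|\le4a^{-2}|u-u'|\le C\eta$. By~\eqref{eq:cw} for $R\otimes R$, we get $2(1-\lambda^2)=\E J^2\le C\eta^2$, where $\lambda=\E_R\ell_ig_j$. Finally $\norm{\ell_i-\lambda g_j}_R^2=1-\lambda^2$.
\end{proof}

\begin{lemma}[Empirical moments]\label{lem:sample}
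Fix $q$ and $\zeta>0$. Let $M$ be a law and $\rho$ a measure with $\rho\le M$ and $\rho\le R$. Draw $n\ge d^C$ points from $M$ and mark each independently with probability $d\rho/dM$. Let $\wh\rho$ give weight $1/n$ to each marked point. With high probability,
\[
 \bigl|\norm p_{\wh\rho}^2-\norm p_\rho^2\bigr|\le\tfrac12\norm p_R^2\qquad(\deg p\le q),
\]
and $|\wh\rho(|\phi|\le t)-\rho(|\phi|\le t)|\le\zeta$ for all $\phi\in\A$ and all $t$.
\end{lemma}
\begin{proof}
Take an $L^2(R)$-orthonormal basis of these polynomials. Each empirical Gram entry has variance at most $C(q)/n$, because $\rho\le R$. The expected squared Frobenius error is thus at most $C(q)(d+1)^{2q}/n$. The second assertion is the VC inequality.
\end{proof}

\section{Imitating an unknown parameter at a fixed degree}\label{sec:imitation}
We construct a polynomial list that contains a statistical imitation of an arbitrary unknown vector. For a symmetric tensor $T$ of order $j$, write $T(w)=\ip{T,w^{\otimes j}}$. Call $T$ \emph{$B$-bounded} if every flattening into a matrix, with at least one index on each side, has operator norm at most $B$. For $j=1$ this means $|T|\le B$.

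A formal series $h(u)=1+\sum_{j\ge1}\ip{h_j,u^{\otimes j}}$ defines symmetric tensors $H_j(z)$ through
\[
 h(u)e^{u\cdot z}=\sum_{j\ge0}\ip{H_j(z),u^{\otimes j}}.
\]
Here $H_j=H_j^\circ+h_j$, where $H_j^\circ$ is a polynomial of degree $j$ determined by $h_1,\dots,h_{j-1}$. A measure $\nu$ is \emph{$(q,B)$-tame} if, for some $h$,
\[
 \int\ip{H_j(z),T}^2\,d\nu\le B\norm T_F^2\qquad\text{for all }j\le q\text{ and all }T.
\]
Every measure below a tame measure is tame.

\begin{lemma}[Poincar\'e recursion]\label{lem:recursion}
Let $z$ be log-concave with $\Cov z\preceq b^2I$, where $b\ge1$. If $\E\ip{H_{j-1},T}^2\le B\norm T_F^2$ for all $T$, then $\Var\ip{H_j,T}\le C_0b^2B\norm T_F^2$ for all $T$. In particular, the law of $z$ is $(q,(C_0b^2)^q)$-tame.
\end{lemma}
\begin{proof}
For symmetric $T$, the generating series gives $\partial_i\ip{H_j,T}=\ip{H_{j-1},T(e_i,\cdot)}$. Apply~\eqref{eq:kls}. For the last assertion, choose $h_j=-\E H_j^\circ$ successively.
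\end{proof}

\begin{lemma}[Cumulants]\label{lem:cumulant}
If $\nu$ is $(q,B)$-tame and has mass at least $a$, then the cumulant tensors $\kappa_2,\dots,\kappa_q$ of its normalization are $C(q,B,a)$-bounded.
\end{lemma}
\begin{proof}
Under the normalized law we have the formal identity
\[
 h(u)h(u')\,\E e^{(u+u')\cdot z}=\sum_{i,l\ge0}\ip{\E[H_i\otimes H_l],u^{\otimes i}\otimes u'^{\otimes l}}.
\]
The constant term is one. For $i,l\le q$, the coefficient is a matrix of operator norm at most $B/a$. Take logarithms. On the right, each coefficient becomes a fixed linear combination of symmetrized Kronecker products of these matrices, so its operator norm is bounded. On the left, the coefficient of bidegree $(i,l)$ with $i,l\ge1$ is $\kappa_{i+l}/(i!\,l!)$.
\end{proof}

\begin{lemma}[Correlation or imitation]\label{lem:dichotomy}
Fix $N,q,B,\zeta$. There are $\varrho>0$ and a polynomial-time algorithm with the following property. Given at most $N$ symmetric $B$-bounded tensors on $\R^n$ of orders at most $q$, it lists at most $(2n)^C$ vectors. For each fixed $w$ with $|w|\le1$, with high probability the list contains either
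\begin{itemize}
\item[(a)] a unit vector $e$ with $e\cdot w\ge\varrho$; or
\item[(b)] a vector $\wh w$ with $|T(\wh w)-T(w)|\le\zeta$ for the tensors of orders one and two, and $|T(\wh w)|,|T(w)|\le\zeta$ for the others.
\end{itemize}
\end{lemma}
\begin{proof}
Rescale so that $B=1$. Let $\tau$ be small in terms of $N,q,\zeta$, and put $\varrho=\tau^2/16$. The algorithm runs all three constructions below. Constant success probability suffices, since lists from repeated runs can be merged.

\emph{Order one.} List $\pm T/|T|$ for every nonzero $T$ of order one. If $|T(w)|>\tau$, then (a) holds.

\emph{Order $j\ge3$.} Let $M(\omega)$ be the $n\times n^{j-2}$ flattening of $T(\omega,\cdot)$. Both $\sum_iM(e_i)M(e_i)^T$ and $\sum_iM(e_i)^TM(e_i)$ are Gram matrices of flattenings of $T$, so their norms are at most one. For standard Gaussian $\omega$, the matrix Gaussian series bound \cite[Theorem 4.1.1]{tropp15} gives $\E\norm{M(\omega)}_\op\le\sqrt{2\log(n+n^{j-2})}$. Hence the symmetric set $\{\norm{M(\omega)}_\op\le s\tau/4\}$ has Gaussian measure at least $1/2$ for $s=C\sqrt{\log 2n}$. Its translate by $sw$ has measure at least $e^{-s^2/2}/2$. Among $(2n)^C$ independent matrices $\wh M=M(\omega/s)$, one is therefore likely to satisfy $\norm{\wh M-M(w)}_\op\le\tau/4$. List the left singular vectors of all these matrices, with both signs.

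Suppose $\norm{T(w,w,\cdot)}_F>\tau$. For the good matrix, $|w^T\wh M|\ge3\tau/4$ and $\norm{\wh M}_\op\le2$. Since $\norm{M(w)}_F\le1$, at most $16/\tau^2$ singular values of $\wh M$ exceed $\tau/2$. Let $\Pi$ project onto their left singular vectors. Then $9\tau^2/16\le4|\Pi w|^2+\tau^2/4$, so one of those vectors gives (a).

\emph{The remaining case.} Now $|T(w)|\le\tau$ in order one, and $\norm{T(w,w,\cdot)}_F\le\tau$ in orders at least three. For each $T$ of order two, guess $a_T$ within $\tau$ of $T(w)$. Define the convex penalty
\[
 \pi(W)=\sum_{\text{order }2}(|\ip{T,W}-a_T|-\tau)_++\sum_{\text{order}\ge3}(\norm{T(W,\cdot)}_F-\tau)_+,
\]
where $T(W,\cdot)$ contracts two indices. It vanishes at $ww^T$. Let $W_0$ minimize $\norm W_F^2+2\pi(W)/\tau$ over $W\succeq0$ with $\tr W\le1$. Compute a feasible $W$ whose value is within $\tau^4/4$ of the minimum. Then $\pi(W)\le\tau$, and strong convexity gives $\norm{W-W_0}_F\le\tau^2/2$. Optimality along the segment from $W_0$ to $ww^T$ gives $w^TW_0w\ge\norm{W_0}_F^2$.

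List the eigenvectors of $W$ with both signs, and a sample $\wh w\sim N(0,W)$. If $\norm{W_0}_F>\tau$, then $w^TWw\ge\tau^2/2$, and an eigenvector gives (a). Otherwise $\norm W_F\le2\tau$. In that case $\E T(\wh w)^2\le2\tau$ in order one and $\E(T(\wh w)-T(w))^2\le17\tau^2$ in order two. In higher orders, with eigenpairs $(\lambda_i,e_i)$ of $W$,
\[
 \E\norm{T(\wh w,\wh w,\cdot)}_F^2=\norm{T(W,\cdot)}_F^2+2\sum_{i,l}\lambda_i\lambda_l\norm{T(e_i,e_l,\cdot)}_F^2\le4\tau^2+4\tau,
\]
because $\lambda_l\le2\tau$ and $\sum_l\norm{T(e_i,e_l,\cdot)}_F^2\le1$. Also $|\wh w|\le2$ with probability at least $3/4$. For small $\tau$, Markov's inequality gives (b) with probability at least $1/2$.
\end{proof}

\begin{proposition}[Imitation]\label{prop:imitate}
For each $r$ and $\xi\in(0,1)$ there is $q=q(r,\xi)\ge2$ such that the following holds for all fixed $N,B$. Suppose we are given an affine subspace $\Theta\subseteq\R^n$ and finitely supported $(q,B)$-tame measures $\nu_1,\dots,\nu_N$ on Euclidean spaces, each with mass at most one and $\int zz^T\,d\nu_j\preceq I$. Suppose we are also given linear contractions $L_{ji}$, and put
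\[
 \Psi_j(\theta)=(z\cdot L_{ji}\theta)_{i\le r}.
\]
In polynomial time one can list $(2n)^C$ points of $\Theta$ such that, for each fixed $\theta^*\in\Theta$ with $|\theta^*|\le1$, with high probability some listed $\wh\theta$ satisfies $\bigl||\wh\theta|^2-|\theta^*|^2\bigr|\le\xi$ and
\[
 \Bigl|\int\chi(\Psi_j(\wh\theta))\,d\nu_j-\int\chi(\Psi_j(\theta^*))\,d\nu_j\Bigr|\le\xi
\]
for every $j$ and every $1$-Lipschitz $\chi:\R^r\to[0,1]$.
\end{proposition}

It matters in Section~\ref{sec:robust} that $q$ does not depend on $B$.

\begin{proof}
Maintain a known $v\in\Theta$ such that $w=\theta^*-v$ has norm at most one. Initially $v$ is the point of $\Theta$ nearest the origin.

Cover the ball of radius $8\sqrt{r/\xi}$ in $\R^r$ by $m=m(r,\xi)$ disjoint cubes of diameter $\xi/8$. Split each $\nu_j$ according to the cube containing $\Psi_j(v)$, and keep the pieces of mass at least $a=\xi/(16m)$. Since $|v|\le2$, we have $\int|\Psi_j(v)|^2\,d\nu_j\le4r$, so at most $\xi/8$ of each measure is discarded. Under a normalized piece, $\E|\Psi_j(w)|^2\le r/a$.

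Choose $q$ and $\zeta\le\xi/3$ with the following property. If two random vectors in $\R^r$ have cumulants of orders one and two within $\zeta$ of each other, cumulants of orders $3,\dots,q$ at most $\zeta$ in absolute value, and the first has second moment at most $r/a$, then their expectations of every $\chi$ differ by at most $\xi/2$. Such a choice exists. Otherwise, take counterexamples with $q\to\infty$ and $\zeta\to0$. Along a subsequence, all moments of both vectors converge to those of one possibly degenerate Gaussian. Both sequences then converge weakly to it, a contradiction.

Under a normalized piece, a joint cumulant of $\Psi_j(w)$ is $\kappa_l(L_{ji_1}w,\dots,L_{ji_l}w)$. This equals $T(w)$ for a symmetric tensor $T$ on the direction space of $\Theta$. Composing with contractions and symmetrizing preserve the bound in Lemma~\ref{lem:cumulant}, and in order one the bound is $a^{-1/2}$. Apply Lemma~\ref{lem:dichotomy} to all these tensors, together with $w\mapsto v\cdot w$ and $w\mapsto|w|^2$. Their number and bounds do not depend on $v$, so neither does $\varrho$.

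In case (b), $\wh\theta=v+\wh w$ works. Replacing $\Psi_j(v)$ by the center of its cube costs $\xi/8$ in each of the two integrals, the comparison on the pieces costs $\xi/2$, and the discarded mass costs $\xi/8$. The two extra tensors control $|\wh\theta|^2$. In case (a), replacing $v$ by $v+\varrho e$ lowers $|w|^2$ by at least $\varrho^2$. Guess the case and the listed vector at each step. The recursion has depth at most $1+\varrho^{-2}$.
\end{proof}

\section{Robust second moments of a rare region}\label{sec:robust}
We prove Theorem~\ref{thm:list}, with high probability in place of $9/10$. Put $\beta=\alpha/8$. Draw a sample from $M$ and, for the analysis, mark it as in Lemma~\ref{lem:sample} with $\rho=\min\{M,R\}$ and $\zeta=\alpha\beta/8$. The degree $q$ is fixed below. Assume the conclusions of that lemma.

The algorithm starts from the empirical measure and only lowers weights. For a weighted sample $\nu$, let $\nu^{\rm in}$ be its marked part. Thus
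\begin{equation}\label{eq:inlier}
 \norm p_{\nu^{\rm in}}^2\le2\norm p_R^2\quad(\deg p\le q),\qquad
 \nu^{\rm in}(|\phi|\le t)\le C_0t/\norm\phi_R+\alpha\beta/8.
\end{equation}
A reduction of weights is \emph{safe} if at most a $\beta$ fraction of the removed mass is marked. After any sequence of safe reductions, the marked mass is at least $\alpha/2$. To \emph{filter} by a score $s\ge0$ is to multiply the weights by $1-s/\max s$, the maximum being over the current support. This deletes at least one point, and it is safe when $\int s\,d\nu^{\rm in}\le\beta\int s\,d\nu$.

The next lemma is a weak form of list-decodable mean estimation \cite{csv17}. We include the short argument of \cite{dkklt21}.

\begin{lemma}[A list of means]\label{lem:mean}
Suppose each sample point carries a vector $x$, and $\int(x-m)(x-m)^T\,d\nu^{\rm in}\preceq\sigma^2I$ for the initial weights. Given $\sigma$, one can list in polynomial time one vector per sample point, so that some listed vector is within $C(\alpha)\sigma$ of $m$.
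\end{lemma}
\begin{proof}
Put $p=\lceil2/\beta\rceil$, padding the vectors with zeros if the dimension is less than $p$. Let $\bar x$ be the current weighted mean, and let $(\lambda_i,e_i)$ be the eigenpairs of $S=\int(x-\bar x)(x-\bar x)^T\,d\nu$ in decreasing order. While $\lambda_p\ge2\sigma^2/\beta$, filter by $s=\sum_{i\le p}\ip{x-\bar x,e_i}^2/\lambda_i$, whose integral is $p$. If $\nu^{\rm in}$ has mass $a$ and mean $m'$, then $a(m'-\bar x)(m'-\bar x)^T\preceq S$. So $\int s\,d\nu^{\rm in}\le1+p\sigma^2/\lambda_p\le\beta p$, and the step is safe.

On exit, let $\Pi$ project onto $e_1,\dots,e_p$. Then $|(I-\Pi)(m'-\bar x)|^2\le\lambda_p/a$ and $|m'-m|^2\le\sigma^2/a$. Some marked point has $|\Pi(x-m)|^2\le p\sigma^2/a$. List the vectors $\Pi x+(I-\Pi)\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\nu$ be reached by safe reductions. By Markov's inequality, $|\phi|\le2\alpha^{-1/2}\norm\phi_\nu$ on marked mass at least $\alpha/4$. Hence~\eqref{eq:inlier} gives
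\begin{equation}\label{eq:oneside}
 \norm\phi_R\le b\norm\phi_\nu\quad(\phi\in\A),\qquad b=16C_0\alpha^{-3/2}.
\end{equation}
Let $z(x)\in\R^{d+1}$ list the values of a $\norm\cdot_\nu$-orthonormal basis of $\A$. Then $\Sigma=\E_Rzz^T\preceq b^2I$. It remains to reverse~\eqref{eq:oneside}. We proceed in rounds of three steps.

\emph{Step 1: bound fourth moments.} Let $\mathcal V$ be the convex set of symmetric order-four tensors whose square flattening is positive semidefinite with trace at most one. Each $V\in\mathcal V$ can be written as $\sum_lM_l\otimes M_l$, with $M_l$ symmetric and $\sum_l\norm{M_l}_F^2\le1$. By~\eqref{eq:kls},
\[
 \E_RV(z)=\sum_l\E_R(z^TM_lz)^2\le\sum_l\ip{\Sigma,M_l}^2+4C_0b^4\le5C_0b^4.
\]
The last step uses the symmetry of $V$, which turns $\sum_l\ip{\Sigma,M_l}^2$ into $\tr(V(\Sigma\otimes\Sigma))\le b^4$. Maximize $\int V(z)\,d\nu$ over $\mathcal V$ within a factor of two. If the value is at least $10C_0b^4/\beta$, filter by $V(z)$, which is safe by~\eqref{eq:inlier}. Recompute $z$ and repeat. Since $\mathcal V$ contains the fourth power of each unit vector, on exit
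\begin{equation}\label{eq:fourth}
 \int\phi^4\,d\nu\le b_1\norm\phi_\nu^4,\qquad b_1=20C_0b^4/\beta.
\end{equation}
Add $\norm\cdot_\nu^2$ to the output list.

Choose $t\in(0,1)$ with $8t\le\beta/(64b_1)$ and $C_0\sqrt t\le\alpha\beta/8$. Put $\xi=t\alpha/12$ and $q=q(1,\xi)$. If $\norm\phi_R\ge\xi\norm\phi_\nu$ for all $\phi$, the listed form satisfies~\eqref{eq:spectral}. Otherwise fix $\phi^*$ with $\norm{\phi^*}_\nu=1$ and $\norm{\phi^*}_R<\xi$.

\emph{Step 2: extract a tame measure.} We choose $h_1,\dots,h_q$ so that $\E_R\ip{H_j(z),T}^2\le B_j\norm T_F^2$, with known constants $B_j$ and $B_0=1$. Given $h_1,\dots,h_{j-1}$, Lemma~\ref{lem:recursion} bounds the covariance of $H_j^\circ$ under $R$. By~\eqref{eq:inlier} and Lemma~\ref{lem:mean}, we can guess $-h_j$ within a constant distance of $\E_RH_j^\circ$. This gives $B_j$.

Now work on a copy $\nu'$ of $\nu$, keeping $z$ fixed. While some $j\le q$ and unit tensor $T$ have $\int\ip{H_j,T}^2\,d\nu'\ge2B_j/\beta$, filter by $\ip{H_j,T}^2$. Each step is an eigenvector computation and is safe. The final $\nu'$ is $(q,C)$-tame and has marked mass at least $\alpha/2$.

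\emph{Step 3: remove a constant mass.} Apply Proposition~\ref{prop:imitate} to $\nu'$ and $\phi^*$, and guess the good output $\wh\phi$. Then $1/2\le\norm{\wh\phi}_\nu^2\le2$. Using $\chi(u)=(t-|u|)_+$,
\[
 t\,\nu(|\wh\phi|\le t)\ge\int\chi(\phi^*)\,d\nu'-\xi\ge t\alpha/2-\sqrt2\,\xi-\xi\ge t\alpha/4.
\]
Guess whether $\norm{\wh\phi}_R>\sqrt t$. If so, delete $\{|\wh\phi|\le t\}$ from $\nu$. This removes mass at least $\alpha/4$, of which at most $\alpha\beta/4$ is marked. If not, delete $\{|\wh\phi|>1/2\}$. By~\eqref{eq:fourth} and Cauchy--Schwarz, this removes mass at least $1/(64b_1)$, of which at most $8t$ is marked. Either deletion is safe.

Along the branch of correct guesses, each unsuccessful round removes a constant mass. So boundedly many rounds suffice. Each round has polynomially many branches.
\end{proof}

\section{A convex restriction and local-to-global transfer}\label{sec:transfer}
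From now on $\varepsilon\le\Delta\le1$ and $L=\log(8/\varepsilon)$. We use the relative VC inequality \cite{lls01}: for a class of VC dimension $v$ and fixed $\zeta$, a sample of size $CvL/\Delta$ estimates all probabilities $p$ within $\zeta\max\{p,\Delta\}$, with high probability. In this section $\Lambda$ denotes a sum of squares of affine functions, so its sublevel sets are convex.

\begin{lemma}[Enclosing a polytope]\label{lem:cell}
Fix $r,\alpha,\beta,\Gamma,C_1$. Let $A$ be an unknown intersection of at most $r$ halfspaces with $0<P(A)\le\Delta/\alpha$. Given a quadratic form $Q$ within a factor $C_1$ of $\norm\cdot_{P_A}^2$, one can with high probability find $\Lambda$ such that
\[
 \E_{P_A}\Lambda\le\beta,\qquad P(\Lambda\le\Gamma)\le C\Delta .
\]
\end{lemma}
\begin{proof}
Let $z$ list the values of a $Q$-orthonormal basis of $\A$. Consider $\Lambda=z^TWz$ with $W\succeq0$ and $\tr W\le\beta/C_1$. Every such $\Lambda$ satisfies the first inequality. Minimize the empirical mean of the convex loss $(\Gamma+1-\Lambda)_+$, to accuracy $\Delta$, on $Cd^2L/\Delta$ samples.

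If $A=\bigcap_i\{\phi_i\ge0\}$, then $\Lambda^*=\beta(rC_1^2)^{-1}\sum_i\phi_i^2/\norm{\phi_i}_{P_A}^2$ is feasible. Lemma~\ref{lem:relax} gives $P(\Lambda^*\le\Gamma+1)\le C\Delta$. The loss lies between $\ind\{\Lambda\le\Gamma\}$ and $(\Gamma+1)\ind\{\Lambda\le\Gamma+1\}$. The relative VC inequality for quadratic thresholds finishes the proof.
\end{proof}

The next lemma is a form of Borell's inequality \cite{borell74}. It shows that a convex set with little mass in a shell has little mass beyond it.

\begin{lemma}[No mass outside]\label{lem:outside}
Let $A$ be convex, $m(t)=P(A\cap\{\Lambda\le t\})$, and $0<\beta<1/5$. If $m(1)\ge(1-\beta)m(9)>0$, then $P(A)\le(1+\beta)m(9)$.
\end{lemma}
\begin{proof}
We may assume that $\Lambda$ is nonconstant, so that $m$ is continuous. If the conclusion fails, choose $t$ with $m(t)=(1+\beta)m(9)$. The midpoint of a point with $\Lambda>9$ and a point with $\Lambda\le1$ has $\Lambda>1$. Log-concavity on $A\cap\{\Lambda\le t\}$ therefore gives $(m(t)-m(1))^2\ge(m(t)-m(9))\,m(1)$. Hence $4\beta^2\ge\beta(1-\beta)$, a contradiction.
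\end{proof}

For a tuple $\theta\in\A^r$ and $I\subseteq[r]$, define the sign pattern and the polytope
\[
 S_\theta(x)=\{i:\theta_i(x)\ge0\},\qquad A_I(\theta)=\{x:I\subseteq S_\theta(x)\}.
\]
Fix $\alpha\in(0,1)$. Let $\Ev$ be a known event in $(X,Y)$, testable in $\poly(d)$ operations, with $D(\Ev)\le\Delta/\alpha$. For an unknown $\theta^*$, call $I$ and its polytope \emph{anchored} if
\[
 P(A_I(\theta^*))\le\Delta/\alpha,\qquad D(\Ev,\ X\in A_I(\theta^*))\ge\alpha\Delta.
\]

\begin{theorem}[Imitation on rare polytopes]\label{thm:transfer}
Fix $r$, the number of labels, and $\alpha,\zeta\in(0,1)$. Let $\Theta\subseteq\A^r$ be a known affine subspace, and let $\theta^*\in\Theta$ satisfy
\begin{equation}\label{eq:scale}
 \bigl|\log\norm{\theta_i^*}_P\bigr|\le L/\alpha\qquad(i\le r).
\end{equation}
With $(dL)^C/\Delta$ samples and operations, one can list $(dL)^C$ points of $\Theta$. With high probability, for some listed $\wh\theta$ and every anchored $I$, there is a set $U_I$ such that:
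\begin{itemize}
\item[(i)] $\sum_{S,y}\bigl|D(X\in U_I,S_{\wh\theta}=S,Y=y)-D(X\in U_I,S_{\theta^*}=S,Y=y)\bigr|\le\zeta\Delta$.
\item[(ii)] Let $\theta\in\{\theta^*,\wh\theta\}$. Let $T$ be $A_I(\theta)$, or any convex set with $P(T)\le\Delta/\zeta$ and $P(T\cap A_I(\theta))\ge\zeta\Delta$. Then $P(T\setminus U_I)\le\zeta\Delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Guess which sets $I$ are anchored. If none is, any point of $\Theta$ works. Put $\beta=\alpha\zeta/20$ and $\Gamma=\max\{9,4C_0^2\zeta^{-5}\}$.

\emph{Restrictions.} Let $M$ be the law of $X$ given $\Ev$, and let $A=A_I(\theta^*)$ be anchored. The measure $(\alpha/\Delta)D(\Ev,X\in A\cap\cdot)$ lies below both $M$ and $P_A$, and has mass at least $\alpha^2$. By Theorem~\ref{thm:list}, we can guess a form comparable to $\norm\cdot_{P_A}^2$. Lemma~\ref{lem:cell} then gives $\Lambda_I$. Set $U_I=\{\Lambda_I\le\Gamma\}$ and $U_I'=\{\Lambda_I\le1\}$. We have $P(A\setminus U_I')\le\beta P(A)$ and $c\Delta\le P(U_I)\le C\Delta$.

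\emph{Local imitation.} Draw $d^C$ fresh examples conditioned on $U_I$, and let $Q_I$ be their empirical second-moment form on $\A$. By Lemma~\ref{lem:sample}, it is within a factor of two of $\norm\cdot_{P_{U_I}}^2$. By Lemmas~\ref{lem:sample} and~\ref{lem:recursion}, the empirical measure is tame, to any fixed degree, in $Q_I$-orthonormal coordinates. So are its restrictions to a label, and to a label together with $U_I'$. These restrictions will be the measures $\nu_j$.

Guess powers of two with $s_{Ii}\le\norm{\theta_i^*}_{P_{U_I}}<2s_{Ii}$. By~\eqref{eq:restrict} and~\eqref{eq:scale}, each has $O(L)$ possible values. With $a^2=1/(8r2^r)$, give $\A^r$ the Euclidean norm
\[
 |\theta|^2=\sum_{I,i}Q_I(a\theta_i/s_{Ii}).
\]
Then $|\theta^*|\le1$, and each map $\theta\mapsto a\theta_i/s_{Ii}$ is a contraction into $(\A,Q_I)$. Apply Proposition~\ref{prop:imitate} with accuracy $t^2$, for a small constant $t$.

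The indicator of an orthant lies between two $(1/t)$-Lipschitz functions that differ only where some coordinate has absolute value at most $t$. For $\theta^*$, that event has $P_{U_I}$-probability at most $rC_0t/a$, by~\eqref{eq:cw}. By the VC inequality, empirical and true conditional probabilities of all the events involved differ by at most $t$, uniformly in $\theta$. So each labeled sign pattern has the same conditional probability for $\wh\theta$ and $\theta^*$, up to $Ct$. For small $t$, the sum in (i) is at most $\alpha\beta\Delta\le\beta P(A)$, both for $U_I$ and for $U_I'$.

\emph{Transfer.} For $\wh A=A_I(\wh\theta)$, we now have
\[
 P(\wh A\cap U_I')\ge(1-2\beta)P(A),\qquad P(\wh A\cap U_I)\le(1+\beta)P(A).
\]
Lemma~\ref{lem:outside}, with $3\beta$ in place of $\beta$, gives $P(\wh A)\le(1+5\beta)P(A)$. So both $A$ and $\wh A$ have mass at most $7\beta P(A)\le\zeta\Delta/2$ outside $U_I'$. For any other $T$ in (ii), it follows that $P_T(\Lambda_I\le1)\ge\zeta^2/2$. Inequality~\eqref{eq:cw} gives $\norm{\Lambda_I}_{P_T}\le4C_0^2\zeta^{-4}$, and Markov's inequality gives $P_T(\Lambda_I>\Gamma)\le\zeta^2$. This proves (ii). The operations are counted in Section~\ref{sec:implementation}.
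\end{proof}

\section{The learning algorithm}\label{sec:algorithm}
\begin{proposition}[One improvement step]\label{prop:step}
Fix $k,\gamma$, and $\mathcal C\in\{\mathcal F_k,\mathcal I_k,\mathcal M_k\}$. Given $g\in\mathcal C$ with $\err(g)\le\Delta$, one can list $(dL)^C$ members of $\mathcal C$ using $(dL)^C/\Delta$ samples and operations. With high probability, one of them has error at most $\OPT+\gamma\Delta$.
\end{proposition}

We choose $\mu$ small in terms of $k$ and $\gamma$, then $\alpha$, and finally $\zeta$. It suffices to lose $O_k(\mu\Delta)$. Fix $f\in\mathcal C$, defined by $\ell_1,\dots,\ell_k$, with error at most $\OPT+\mu\Delta$. Later simplifications of $f$ cost $O_k(\mu\Delta)$, so we always have $\err(f)\le2\Delta$ and
\begin{equation}\label{eq:close}
 P(f\ne g)\le3\Delta.
\end{equation}
The list always contains $g$ and the constant classifiers. The event $\Ev$ always contains the mistakes $\{Y\ne g(X)\}$. We eliminate constant constraints from the description of $g$. A known nonconstant affine function can be made a fixed coordinate of $\Theta$; dividing it by its empirical norm ensures~\eqref{eq:scale}.

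\subsection{Arbitrary functions of halfspaces}
Let $g$ be defined by $g_1,\dots,g_k$. We may assume that the $\ell_i$ are nonconstant and $\norm{\ell_i}_P=1$. An \emph{atom} of a tuple is a set on which the indicators of its halfspaces take prescribed values. Atoms are convex. The tuple $\theta$ includes the unknown coordinates $\pm\ell_i$ and the fixed coordinates $\pm g_j$.

The danger is that an atom of the new tuple may contain much mass of both labels, in a place where we have no control. We add boundedly many anchored polytopes, called \emph{guards}, that every such atom must meet.

\paragraph{Construction of the guards.}
Consider each pair $(B,Z)$ where $B$ is an atom of $g$ with $P(B)\ge2^{-k-1}\mu\Delta$, the polytope $Z$ is cut out by a subset of the constraints of $B$, and the $g$-label of $B$ has at most half the mass of $Z$. The algorithm guesses these pairs. Relax the other constraints of $B$ by a common amount. The fraction of the set that carries the label of $B$ moves continuously from one to at most one half. By sampling, we find a polytope $V$ in this family with
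\[
 B\subseteq V\subseteq Z,\qquad P_V(g=1)\in[1/4,3/4].
\]
Put $\eta=3\Delta/P(V)$. Let $\kappa$ be small in terms of $k$, and let $\eta_0$ be small in terms of $k$ and $\kappa$. Guess whether $\eta\ge\eta_0$. If so, then $P(B)\le3\Delta/\eta_0$. We add $B$ to $\Ev$, which anchors it, and make $B$ the guard.

Suppose $\eta<\eta_0$, and take norms in $L^2(P_V)$. On $V$, the classifier $g$ depends only on those $g_j$ that are not constraints of $Z$. Lemma~\ref{lem:common} provides such a $j$, an index $i$, and $\lambda$, for which
\[
 \phi=\lambda g_j,\qquad\psi=\ell_i-\phi,\qquad\norm\psi\le C\eta\norm\phi,
\]
and both signs of $\phi$ have $P_V$-mass at least $c$. Guess $i$ and $j$. By sampling, find a strip $V\cap\{|g_j|\le t\}$ whose $P$-mass lies in $[\Delta,2\Delta]$, and add it to $\Ev$. By Lemma~\ref{lem:strip}, $|\phi|\le C\eta\norm\phi$ on the strip, and the conditional second moment of $\psi$ there is at most $C\norm\psi^2$. We can therefore guess a power of two $\tau$, of order $\eta\norm\phi$, such that $\tau\ge\norm\psi$ and $|\phi|+|\psi|\le\tau$ on at least half the strip. The two guards are
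\[
 \Omega_\pm=V\cap\{\kappa|\phi|\le\tau\pm\psi\}.
\]
Each contains half the strip. Each has mass at most $C\Delta/\kappa$, by the last part of Lemma~\ref{lem:strip}. So both are anchored.

Add the constraints of $V$ and the four functions $\tau\pm\psi\pm\kappa\phi$ to $\theta$. They are affine in $(\ell_i,\lambda)$, so treating each $\lambda$ as a free parameter makes $\Theta$ a known affine subspace. For small $\eta_0$, the four functions have norms between $\kappa\norm\phi/2$ and $2\norm\phi$, and $\norm\phi$ is comparable to $\norm{\ell_i}$. By~\eqref{eq:restrict}, condition~\eqref{eq:scale} holds and $\tau$ has $O(L)$ possible values.

Apply Theorem~\ref{thm:transfer}, and list all Boolean functions of the halfspaces $\{\wh\ell_i\ge0\}$ for each output. Fix the good output $\wh\theta$. From now on the guards are evaluated at $\wh\theta$. By (i) and (ii), their masses are still at most $C\Delta$.

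\begin{lemma}[Atoms with two labels meet a guard]\label{lem:guard}
Let $\wh A$ be an atom of $\wh\ell$, and let $\wh y$ be a majority value of $g$ on it. Let $B_0$ be an atom of $g$ with the other label and $P(\wh A\cap B_0)\ge\mu\Delta$. Then there are a convex set $T$ with $\wh A\cap B_0\subseteq T\subseteq\wh A$ and a guard of $P_T$-mass at least $2^{-k-3}$. In particular, $P(T)\le C_2\Delta$ for a constant $C_2$ independent of $\zeta$.
\end{lemma}
\begin{proof}
Relax the constraints of $B_0$ inside $\wh A$, possibly to infinity, until the two values of $g$ have equal mass. Call the result $T$. There are atoms $B,B'$ of $g$ with opposite labels, each of $P_T$-mass at least $2^{-k-1}$. Let $Z$ be cut out by their common constraints, and name them so that the label of $B$ has at most half the mass of $Z$. Then $(B,Z)$ is one of the pairs above. If its guard is $B$, we are done.

Otherwise, suppose both $\Omega_\pm$ have $P_T$-mass less than $2^{-k-3}$. Outside them, $|\wh\psi|<\kappa|\wh\phi|$ throughout $V\supseteq B$. This inequality therefore holds on $P_T$-mass at least $2^{-k-2}$, and in particular $\wh\lambda\ne0$. By Markov's inequality, $|\wh\phi|\le2^{(k+3)/2}\norm{\wh\phi}_{P_T}$ on at least half of that mass. Now~\eqref{eq:cw} for $P_T$ gives
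\[
 \norm{\wh\psi}_{P_T}\le C_02^{3(k+3)/2}\kappa\norm{\wh\phi}_{P_T}.
\]
For small $\kappa$, inequality~\eqref{eq:sign} shows that $\wh\ell_i=\wh\phi+\wh\psi$ has the strict sign of $\wh\lambda g_j$ outside a set of $P_T$-mass less than $2^{-k-1}$. Since $g_j$ is not a constraint of $Z$, it has opposite signs on $B$ and $B'$. So $\wh\ell_i$ takes both signs on its own atom $\wh A$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step} for $\mathcal F_k$]
Predicting $y$ on a set $A$, instead of following $g$, changes the error by
\[
 \cost(A,y)=P(A\cap\{g\ne y\})-2D(X\in A,\ g\ne y,\ Y=y).
\]
Let $A$ and $\wh A$ be the atoms of $\ell$ and $\wh\ell$ with the same prescribed indicators. Let $y$ be the corresponding entry in the truth table of $f$, and let $\wh y$ be a majority value of $g$ on $\wh A$. It suffices to show that
\begin{equation}\label{eq:cost}
 \min_{y'}\cost(\wh A,y')\le\cost(A,y)+O_k(\mu\Delta).
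\end{equation}
Let $B$ range over the atoms of $g$ whose label is not $y$. By~\eqref{eq:close}, $P(A\cap\{g\ne y\})\le3\Delta$. Call $B$ \emph{profitable} if $D(X\in A\cap B,Y=y)\ge\mu\Delta$. In that case $A\cap B$ is anchored by mistakes of $g$, and Theorem~\ref{thm:transfer} gives
\begin{equation}\label{eq:gain}
 D(X\in\wh A\cap B,Y=y)\ge D(X\in A\cap B,Y=y)-2\zeta\Delta.
\end{equation}
So~\eqref{eq:cost} holds with $y'=y$ provided that, for every $B$,
\begin{equation}\label{eq:mass}
 P(\wh A\cap B)\le P(A\cap B)+\mu\Delta.
\end{equation}
This is trivial when the left side is below $\mu\Delta$. It also follows from (i) whenever $\wh A\cap B$ lies in a set $T$ to which (ii) applies. There are three cases.

\emph{Case 1: $\wh y=y$.} Lemma~\ref{lem:guard} supplies such a set $T$ for every nontrivial $B$, once $\zeta\le\min\{2^{-k-3}\mu,1/C_2\}$.

\emph{Case 2: $\wh y\ne y$, and $\wh A$ meets every anchored $A_I(\wh\theta)$ in mass less than $2^{-k-3}\mu\Delta$.} Lemma~\ref{lem:guard} gives $P(\wh A\cap\{g\ne\wh y\})\le2^k\mu\Delta$, so $\cost(\wh A,\wh y)\le2^k\mu\Delta$. By~\eqref{eq:gain}, no $B$ is profitable, so $\cost(A,y)\ge-2^{k+1}\mu\Delta$.

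\emph{Case 3: $\wh y\ne y$, and $P(\wh A\cap A_I(\wh\theta))\ge2^{-k-3}\mu\Delta$ for some anchored $I$.} Lemma~\ref{lem:guard} gives $P(\wh A\cap\{g=y\})\le2^kC_2\Delta$. Put $C_3=2^kC_2+5$ and take $\zeta\le1/C_3$. Suppose $P(\wh A)>C_3\Delta$. Growing or shrinking $\wh A\cap A_I(\wh\theta)$ continuously produces a convex $T\subseteq\wh A$ of mass exactly $C_3\Delta$ to which (ii) applies. It has mass at least $5\Delta$ in $\{g\ne y\}$. By (ii) and (i), $P(A\cap\{g\ne y\})\ge5\Delta-2\zeta\Delta>3\Delta$, a contradiction. Hence $P(\wh A)\le C_3\Delta$. Then (ii) applies to $T=\wh A$, and~\eqref{eq:mass} follows.
\end{proof}

\subsection{Multiclass classifiers and intersections}
For these classes the truth table cannot be refitted. We instead anchor every possible disagreement. Suppose that the classifier $f_\theta$ and a fixed classifier are both determined by $S_\theta$. Suppose also that, for all $\theta\in\Theta$, they differ only inside anchored polytopes $A_I(\theta)$. Their difference in error is then a fixed signed sum of probabilities of labeled patterns that contain anchored sets. By (i) and (ii), each such probability changes by at most $3\zeta\Delta$ between $\theta^*$ and $\wh\theta$. Therefore
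\begin{equation}\label{eq:covered}
 \err(f_{\wh\theta})\le\err(f_{\theta^*})+O_k(\zeta\Delta).
\end{equation}

Let $G=\bigcap_j\{g_j\ge0\}$ be a convex label region of $g$. Let $K$ be the region of $f$ with the same label $a$, and assume that $D(X\in K,Y=a)\ge\mu\Delta$. By sampling, we declare $G$ \emph{light} or \emph{heavy}, so that light regions have mass at most $16\Delta$ and heavy regions have mass at least $8\Delta$.

If $G$ is light, add it to $\Ev$. Then $P(K)\le19\Delta$, and every example in $K$ with label $a$ lies in $G$ or is a mistake of $g$. So $K$ is anchored.

If $G$ is heavy, find $t_j>0$ such that the strip $G_j=G\cap\{g_j\le t_j\}$ has mass in $[4\Delta,8\Delta]$, and add these strips to $\Ev$. By~\eqref{eq:close},
\begin{equation}\label{eq:heavy}
 P(K\cap\{g_j\le t_j\})\le11\Delta,\qquad P(K\cap G_j)\ge\Delta.
\end{equation}
So each $K\cap\{g_j\le t_j\}$ is anchored. Include the constraints of $K$, and the fixed functions $g_j$ and $t_j-g_j$, in $\theta$. In both cases, for every $\theta$, anchored polytopes cover the set where $f_\theta=a$ and $g\ne a$.

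\begin{proof}[Proof of Proposition~\ref{prop:step} for $\mathcal M_k$]
The unknown coordinates are the differences $\ell_a-\ell_b$, which we may assume nonzero. We first arrange~\eqref{eq:scale}. We claim that for $\rho\le1/10$ the tuple can be changed so that its largest and smallest pairwise distances in $L^2(P)$ have ratio at most $\rho^{-C}$, while the signs of the differences change on mass at most $C\sqrt\rho$.

Induct on $k$, the case $k\le2$ being trivial. Scale the diameter to one. Some interval $(\rho^{j+1},\rho^j]$ with $1\le j\le k^2$ contains no distance. Being within distance $\rho^{j+1}$ is then an equivalence relation with at least two classes. Apply the induction to each class with more than one member. Rescale the result to diameter $\rho^{j+1}$, and translate it so that one member returns to its original position. Every function moves by at most $2\rho^{j+1}$. Differences between classes thus change by a relative amount at most $4\rho$, and~\eqref{eq:sign} proves the claim. Take $\rho=(\mu\varepsilon)^2$.

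Next, while at least two labels remain and some label $a$ has $D(f=a,Y=a)<\mu\Delta$, remove $a$ from the competition. Each removal costs at most $\mu\Delta$. The result stays in $\mathcal M_k$, since a removed label can be given the score of a remaining label minus one. If one label remains, $f$ is constant. Otherwise guess the remaining labels and apply the construction above to each. Every disagreement between $f_\theta$ and $g$ is covered, so~\eqref{eq:covered} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step} for $\mathcal I_k$]
Let $K$ and $G$ be the positive regions of $f$ and $g$. Put $O_i=\{\ell_i<0,\ \ell_l\ge0\text{ for }l\ne i\}$. While some $i$ has $D(X\in O_i,Y=0)<\mu\Delta$, delete that constraint, at a cost of at most $\mu\Delta$. If no constraint remains, or if $D(X\in K,Y=1)<\mu\Delta$, a constant classifier suffices. Otherwise guess the number of constraints. If $G$ is light, then $K$ is anchored, and~\eqref{eq:covered} applies with the fixed classifier $0$.

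Let $G$ be heavy. It remains to cover the set where $g=1$ and $f_\theta=0$. For each $i$ we show that, after a positive rescaling of $\ell_i$, the set $G\cap\{\ell_i\le b_i\}$ is anchored for some $b_i\in\{0,b\}$, where $b\ge1$ is a constant. The algorithm guesses $b_i$ and adds the coordinate $b_i-\ell_i$.

If $D(X\in O_i\cap G,Y=0)\ge\mu\Delta/2$, take $b_i=0$ and $\norm{\ell_i}_P=1$. The set has mass at most $3\Delta$ and contains enough mistakes of $g$.

Otherwise $P(O_i\setminus G)\ge\mu\Delta/2$. Rescale $\ell_i$ so that $O'=O_i\cap\{\ell_i\ge-1\}$ has mass $\min\{6\Delta,P(O_i)-\mu\Delta/4\}$. Since $P(O_i\cap G)\le3\Delta$, either value of the minimum gives $P(O'\setminus G)\ge\mu\Delta/4$. So some $j$ has $P(O'\cap\{g_j<0\})\ge\mu\Delta/(4k)$.

The set $Z=(K\cup O')\cap\{g_j\le t_j\}$ is convex and has mass at most $17\Delta$. On a fraction at least $\mu/(68k)$ of it, $|\ell_i|\le1$. By~\eqref{eq:cw}, $\norm{\ell_i}_{P_Z}\le68kC_0/\mu$. For a large constant $b$, therefore, $P(Z\cap\{\ell_i>b\})\le\Delta/2$. As $Z\supseteq K\cap G_j$, inequality~\eqref{eq:heavy} shows that $G\cap\{\ell_i\le b\}$ meets the strip $G_j$ in mass at least $\Delta/2$.

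To bound its mass, use the log-concave function $m(u)=P(\ell_i\le u,\ \ell_l\ge0\text{ for }l\ne i)$. Write $m(0)=(1+x)m(-1)$. Then $x\,m(-1)\le6\Delta$ and $m(-1)\ge\mu\Delta/4$, so $x\le24/\mu$ and
\[
 P(K\cap\{\ell_i\le b\})=m(b)-m(0)\le m(0)\bigl((1+x)^b-1\bigr)\le6b(1+x)^b\Delta .
\]
Replacing $K$ by $G$ adds at most $3\Delta$, so the set is anchored. Finally, both $\{|\ell_i|\le1\}$ and $\{\ell_i\le-1\}$ have mass at least $\mu\Delta/4$. With~\eqref{eq:cw}, this gives~\eqref{eq:scale} for $\ell_i$ and $b-\ell_i$. Now apply~\eqref{eq:covered}.
\end{proof}

\subsection{Iteration}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with a constant classifier $g^{(0)}$, and put $\Delta_t=2^{-t}$. For each $t$ with $\Delta_t\ge\varepsilon/4$, apply Proposition~\ref{prop:step} to $g^{(t)}$ at scale $\Delta_t$, with $\gamma/32$ and $\varepsilon/4$ in place of $\gamma$ and $\varepsilon$. On a fresh sample, estimate each listed error $e$ within $(\gamma/256)\max\{e,\Delta_t\}$. Let $g^{(t+1)}$ minimize the estimate. If $\err(g^{(t)})\le\Delta_t$, then
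\[
 \err(g^{(t+1)})\le\OPT+\gamma\Delta_t/16.
\]
As long as $\OPT\le\Delta_t/4$, the right side is at most $\Delta_{t+1}$, and the induction continues. At the first $t$ with $\OPT>\Delta_t/4$, it is at most $(1+\gamma/4)\OPT$. If there is no such $t$, the last hypothesis has error at most $\varepsilon/4$. A final validation of all the $g^{(t)}$, with accuracy $(\gamma/16)\max\{e,\varepsilon\}$, selects one of error at most $(1+\gamma)\OPT+\varepsilon$. The next section bounds the cost and the failure probability.
\end{proof}

\section{Polynomial implementation and confidence}\label{sec:implementation}
\subsection{Guesses and samples}
One improvement step makes boundedly many guesses along any branch. Each ranges over a bounded set, over $O(L)$ powers of two, or over a list of size $d^C$. There are thus $(dL)^C$ branches.

On the correct branch, every event on which we condition has probability at least $c\Delta$. Each conditional sample has size $d^C$, so rejection sampling costs $d^C/\Delta$ draws. The polytopes $V$ and the strips belong to nested one-parameter families and have mass at least $c\Delta$. They are found by sorting $CL/\Delta$ samples and using the relative VC inequality. No whitening is needed, because all scales are measured by norms under $P$ and its restrictions.

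\subsection{Convex programs}
Convex programs occur in Lemma~\ref{lem:dichotomy}, in Step 1 of Section~\ref{sec:robust}, and in Lemma~\ref{lem:cell}. Their feasible sets are multiples of $\{W\succeq0:\tr W\le1\}$, and the set $\mathcal V$. Each has outer and inner radii with ratio $\poly(d)$. The inner ball is centered at a multiple of the identity or of the Gaussian fourth-moment tensor. Separation is an eigenvector computation.

The ellipsoid method returns a feasible point whose error is at most a fraction $\xi$ of the range of the objective, in $\poly(d)\log(1/\xi)$ iterations \cite[Theorem 2.4]{bubeck15}. A constant $\xi$ suffices for the first two programs. The third needs $\xi=\Delta/(\Gamma+1)$, and each iteration reads its sample once. Every branch therefore costs $(dL)^C/\Delta$ operations.

\subsection{Budgets and validation}
A branch is abandoned if it exceeds its budget, meets a singular quadratic form, or fails to find a required set. The cost bound thus holds also for wrong guesses, and for phases in which $\err(g^{(t)})>\Delta_t$.

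The correct branch depends on boundedly many high-probability events, so one improvement step succeeds with probability at least $1/2$. Repeat it $O(\log(L/\delta))$ times in each phase and merge the lists. By Bernstein's inequality and a union bound, validation at scale $\Delta$ needs $C\log(dL/\delta)/\Delta$ examples. All phases and validations then succeed with probability at least $1-\delta$. Since $\sum_t1/\Delta_t=O(1/\varepsilon)$, the total cost is as stated in Theorem~\ref{thm:main}.

\section{Discussion}
Properness is obtained here without recovering the optimal parameters. It is enough to reproduce their statistics on boundedly many polytopes whose mass is comparable to the current error. Log-concavity then prevents a convex region from changing substantially elsewhere. Since every phase works at constant relative accuracy, the exponent of $1/\varepsilon$ does not depend on $k$ or $\gamma$.

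We have not tried to control $C(k,\gamma)$. In particular, the theorem does not replace the multiclass bounds of \cite{dkm26} when $k$ grows. The correct exponent, corruption of the features as well as the labels, and finite-precision implementation are not addressed here.

\end{document}
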